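# Finding Shattered Sets and $\ell_1$ Subsequences in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded class with a large Rademacher average on a sample must shatter a large part of that sample. We show that such a part can be found in randomized polynomial time, provided that one can solve weighted least-absolute-deviation regression over the class. The class need not be convex, and the sets we find attain the Rudelson–Vershynin bound up to an absolute constant. This yields a constructive Elton–Pajor theorem with optimal parameters: given $n$ vectors in the unit ball of a real normed space with Rademacher average at least $\delta n$, polynomially many evaluations of the norm suffice to find, with high probability, $c\delta^2 n$ of them which are $c\delta$-equivalent to the $\ell_1$ basis. For fixed $\delta\le 1/2$, deterministic algorithms need exponentially many evaluations.**

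***Index Terms*—Elton–Pajor theorem, empirical risk minimization, fat-shattering dimension, Rademacher averages, randomized algorithms.**

## I. Introduction

Two parameters govern the uniform law of large numbers over a class of functions: its Rademacher averages and its fat-shattering dimension. Let $F$ be a class of functions into $[-1,1]$, let $\omega_1,\dots,\omega_n$ be a sample, and put

$$T=\{(f(\omega_1),\dots,f(\omega_n)) : f\in F\},\qquad \ell(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle ,$$

where $g$ is a standard Gaussian vector. The corresponding Rademacher average is at most $\sqrt{\pi/2}\,\ell(T)$, so a lower bound on it may replace any lower bound on $\ell(T)$ assumed below.

Mendelson [1], building on Pajor [2], proved that if $\ell(T)\ge\delta n$ then $c\delta^2n/\log^2 n$ of the sample points are $c\delta$-shattered. Mendelson and Vershynin [3] removed the logarithm. Rudelson and Vershynin [4], improving on Talagrand [5], then showed that

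$$\ell(T)\le C\sqrt n\int_0^\infty\sqrt{\mathrm{fat}_t(T)}\,dt. \tag{1.1}$$

For recent results on the exact scale in uniform convergence bounds, see [6].

One reason given in [1] for preferring averages to dimensions is computational: if one can optimize over the class, its averages can be estimated by sampling. A shattered set is a much less accessible object. It is defined by exponentially many conditions, and the proofs above locate it by counting over exponentially many candidates. One may therefore know from sampling that a large shattered set exists and have no way to exhibit it.

The purpose of this paper is to close that gap. We access $T$ through a *regression oracle*, which approximately minimizes a weighted empirical absolute loss (Definition 2.2).

*Theorem 1.1:* There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Let $T\subset[-1,1]^n$ be given by a regression oracle and have $\ell_\infty$-diameter at least $1$, and let $0<\eta<1$. In time polynomial in $n$ and $1/\eta$, the algorithm returns $O(\log 2n)$ nonempty sets $I_0,I_1,\ldots\subset\{1,\dots,n\}$, together with witnesses. With probability at least $1-\eta$, each $I_j$ is $t_j$-shattered by $T$, where $t_j=c2^{-j}$, and

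$$\ell(T)\le C\sqrt n\sum_j t_j\sqrt{|I_j|}. \tag{1.2}$$

The assumption on the diameter is only a normalization. We do not use (1.1), so the proof also gives a new derivation of that inequality.

Our main application is to the theorem of Elton [7] and Pajor [2]. Vectors $(x_i)_{i\in I}$ in the unit ball of a real normed space are *$t$-equivalent to the $\ell_1$ basis* if $\|\sum_I a_ix_i\|\ge t\sum_I|a_i|$ for all scalars $a_i$.

*Theorem 1.2:* Let $x_1,\dots,x_n$ lie in the unit ball of a real normed space and satisfy $\mathbb E\|\sum g_ix_i\|\ge\delta n$, where $\delta>0$. A randomized algorithm which is given $\delta$, $\eta$ and an oracle for $a\mapsto\|\sum a_ix_i\|$ finds, in time polynomial in $n$ and $1/\eta$, a set $I$ and a number $t$ such that, with probability at least $1-\eta$, $(x_i)_{i\in I}$ is $t$-equivalent to the $\ell_1$ basis and

$$t\ge c\delta,\qquad |I|\ge c\delta^2n,\qquad t^2|I|\ge\frac{c\,\delta^2n}{\log^2(2/\delta)}. \tag{1.3}$$

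The first two estimates are optimal even as existence statements [3]. To our knowledge, no polynomial-time algorithm was known for general norms, even for fixed $\delta$ and with any positive constants in place of $c\delta$ and $c\delta^2$.

The closest algorithmic results concern the Euclidean counterpart of this theorem, the restricted invertibility principle of Bourgain and Tzafriri. It was made constructive by Tropp [8] and by Spielman and Srivastava [9], whose methods use the Hilbert space structure. For binary classes described by circuits, approximation of the Vapnik–Chervonenkis dimension is studied in [10], and the search problem attached to the Sauer–Shelah lemma in [11].

We proceed as follows. In Section III we describe a test which takes two points of $T$ and tries to produce a shattered set among the coordinates where they differ. In Section IV we run the test along a random walk of least-squares fits. If it returns only small sets, then each step of the walk can be approximated from little information, and this bounds $\ell(T)$. Section V contains the proof of Theorem 1.2. In Section VI we prove lower bounds on the number of norm evaluations.

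Several ingredients have predecessors. The scan in Section III-A is modeled on the shifting proof of the Sauer–Shelah lemma [12] (compare [11]), and the use of that lemma at the cost of a factor $2$ in size appears in [10]. Random selection of coordinates is the method of [1] and [2]. Projecting a Gaussian vector is the basis of Rothvoss's discrepancy algorithm [13]. Penalized Gaussian suprema like our potential occur in [14] and [15], and information-theoretic estimates of Gaussian averages in [16].

## II. Preliminaries

Absolute constants are denoted by $c$ and $C$ and may change from line to line. We write $|x|$ for the Euclidean norm of a vector, $|A|$ for the cardinality of a set, and $a_+=\max\{a,0\}$. Logarithms are natural.

*Definition 2.1:* Fix a *witness* $s\in\mathbb R^A$, where $A\subset\{1,\dots,n\}$. For $I\subset A$, a pattern $y\in\{-1,1\}^I$ is *$t$-realized* if some $h\in T$ satisfies $y_i(h_i-s_i)\ge t$ for all $i\in I$. The set $I$ is *$t$-shattered* if, for some witness, every pattern on $I$ is $t$-realized. The largest cardinality of such a set is $\mathrm{fat}_t(T)$.

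*Definition 2.2:* A *regression oracle* for $T\subset[-1,1]^n$ receives a finite list of indexes $i_k$, labels $y_k$ and weights $\alpha_k\ge0$. It returns a point $h\in T$ at which $\sum_k\alpha_k|h_{i_k}-y_k|$ is within $1$ of its infimum over $T$. Its answer is a deterministic measurable function of the query.

Running time counts oracle calls, arithmetic operations, and draws of Gaussian variables and random bits.

On $[-1,1]$, a convex piecewise linear function is a constant plus a nonnegative combination of functions $|x-y|$; the labels $y=\pm1$ supply the linear terms. Scaling the weights improves the accuracy. Hence one call minimizes a sum of convex piecewise linear functions of the individual coordinates to within any $\xi>0$. Approximating $x^2$ by such a function, we can also minimize $|h-x|^2$ over $T$ to within $\xi$, using a query of length polynomial in $n$ and $1/\xi$.

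We need two known results. The first is Pajor's form of the Sauer–Shelah lemma.

*Theorem 2.3 [2]:* If $Y\subset\{-1,1\}^S$, there are at least $|Y|$ sets $I\subset S$ such that the restriction of $Y$ to $I$ is all of $\{-1,1\}^I$.

The second is Talagrand's transportation inequality.

*Theorem 2.4 [17]:* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and let $\nu$ be a probability measure. There is a coupling of $g'\sim\nu$ and $g''\sim\gamma$ with $\mathbb E|g'-g''|^2\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$.

We denote mutual information by $\mathcal I(g;D)$. Recall that it is at most the expected relative entropy of the law of $D$ given $g$ with respect to any fixed law. We also use the elementary bound

$$\sum_{j\le u/L}\binom uj b^j\le(ebL)^{u/L}\qquad(b,L\ge1). \tag{2.1}$$

The following parameters are fixed throughout Sections III and IV. Let $\kappa=2^{-9}$, and let $L$ be an integer such that $(2e^2L^2)^{1/L}\le2^{\kappa/2}$. Let $N$ be the least power of $2$ with $N\ge\max\{n,2\}$. A *level* is a number $\varepsilon\in\{2,1,\frac12,\dots,\frac1N\}$. Set

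$$t_\varepsilon=\frac{\kappa\varepsilon}{4L},\qquad \xi=\frac{\kappa}{4LN^2}.$$

Every optimization is carried out to within $\xi$. Note that $\xi\le t_\varepsilon/n$ and $\xi\le\kappa\varepsilon^2$ at every level.

## III. Extracting a Shattered Set

### A. The Scan

We cannot examine all the patterns on a set. Instead, we keep polynomially many random patterns realized. This forces most patterns to be realized, and Theorem 2.3 then shows that a random half of the set is likely to be shattered.

Fix $0<\eta_0<1$ and let $M=\lceil(n+\log(1/\eta_0))/\eta_0\rceil$. The input of the scan is a set $A$, a witness $s\in\mathbb R^A$, a margin $t\ge n\xi$, and a pattern $y\in\{-1,1\}^A$ which is $2t$-realized. Number the elements of $A$ as $1,\dots,a$ and put $\tau_i=2t-i\xi$.

Draw independent uniform patterns $z^1,\dots,z^M\in\{-1,1\}^A$ and start with $S=\emptyset$. At step $i=1,\dots,a$, for a sign $\beta$ and for $k\le M$, let $x^{k,\beta}$ be the pattern which equals $z^k$ on $S$, equals $\beta$ at $i$, and equals $y$ on $\{i+1,\dots,a\}$. Ask the oracle to minimize

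$$\sum_{j\in S\cup\{i,\dots,a\}}\big(\tau_{i-1}-x^{k,\beta}_j(h_j-s_j)\big)_+ .$$

We say that $\beta$ *passes* if, for every $k$, the returned point has loss at most $\xi$. Add $i$ to $S$ if both signs pass. At the end, return a uniformly random subset $I$ of $S$.

*Lemma 3.1:*

1) With probability at least $1-2\eta_0$, the set $I$ is $t$-shattered with witness $s$.

2) For fixed $A,s,t,z^1,\dots,z^M$, the input $y$ is determined by the final set $S$ and the restriction $y|_S$.

*Proof:* We claim that before step $i$ all the patterns $x^{k,y_i}$ are $\tau_{i-1}$-realized. This holds for $i=1$, and it implies that $y_i$ passes. If $i$ is added to $S$, then the patterns with either sign at $i$ are $\tau_i$-realized; in particular, this is so for the sign $z_i^k$. If $i$ is not added, the new patterns are restrictions of the old ones. The claim follows by induction. At the end, each $z^k|_S$ is $t$-realized.

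Call $S'\subset A$ *poor* if fewer than $(1-\eta_0)2^{|S'|}$ patterns on it are $t$-realized. The probability that some poor set has all $M$ restrictions $z^k|_{S'}$ $t$-realized is at most $2^ne^{-\eta_0M}\le\eta_0$. If $S$ is not poor, then by Theorem 2.3 a proportion at least $1-\eta_0$ of its subsets are $t$-shattered. This proves 1).

For 2), recover $y_a,y_{a-1},\dots,y_1$ in this order. If $i\in S$, then $y_i$ is given. Otherwise $y_i$ is the only sign which passes at step $i$. The queries of that step are determined by $S\cap\{1,\dots,i-1\}$ and $y_{i+1},\dots,y_a$, which are known. □

### B. The Pinning Test

Let $f_0,f\in T$. Put $v=f-f_0$, $\sigma_i=\mathrm{sgn}(v_i)$ and

$$J_\varepsilon=\{i:\varepsilon\le|v_i|<2\varepsilon\}.$$

For $h\in T$ define

$$\Delta_i(h)=\sigma_i(f_i-h_i),\qquad \varphi_i(h)=|v_i|\min\{\Delta_i(h),|v_i|\}.$$

Thus $\Delta_i(h)$ measures how far $h_i$ lies from $f_i$ in the direction of $f_0$.

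The input of the test consists of $f_0$, $f$, a level $\varepsilon$ and a set $U\subset J_\varepsilon$ of cardinality $u$. For $P\subset U$, let

$$\Phi_P(h)=\sum_{i\in U\setminus P}\varphi_i(h)-\frac{4\varepsilon n}{\kappa}\sum_{i\in P}\big(\Delta_i(h)-\kappa\varepsilon\big)_+ .$$

This rewards moving toward $f_0$ on $U\setminus P$ while the coordinates in $P$ are pinned. It is a sum of concave piecewise linear functions of the coordinates, so the oracle can maximize it. We call $P$ *loose* if $\sup_T\Phi_P\ge11\kappa\varepsilon^2u$.

The test draws $P\subset U$ uniformly at random and computes an approximate maximizer $h$ of $\Phi_P$. If $u=0$ or $\Phi_P(h)<10\kappa\varepsilon^2u$, it stops and returns $\emptyset$. When $u\ge1$ and $P$ is loose, it does not stop.

Suppose that the test continues. Since $\varphi_i\le4\varepsilon^2$ on $U$, the penalty in $\Phi_P(h)$ is at most $4\varepsilon^2n$. Also, $\varphi_i(h)\le6\kappa\varepsilon^2$ whenever $\Delta_i(h)\le3\kappa\varepsilon$. Therefore

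$$\Delta_i(h)\le2\kappa\varepsilon\ \text{ for } i\in P,\qquad |\{i\in U:\Delta_i(h)>3\kappa\varepsilon\}|\ge\kappa u. \tag{3.1}$$

Divide $(2\kappa\varepsilon,3\kappa\varepsilon)$ into $L$ open intervals of length $4t_\varepsilon$. Take the first of them which contains $\Delta_i(h)$ for at most $u/L$ indexes $i\in U$. Let $\theta$ be its midpoint, and let $A$ consist of the other indexes of $U$. For $i\in A$, set

$$s_i=f_i-\sigma_i\theta,\qquad y_i=\mathrm{sgn}(h_i-s_i).$$

Since $h_i-s_i=\sigma_i(\theta-\Delta_i(h))$, the pattern $y$ is $2t_\varepsilon$-realized. The test runs the scan on $(A,s,t_\varepsilon,y)$ and returns its output $I$.

*Lemma 3.2:* For every input, the output of the test is $t_\varepsilon$-shattered with probability at least $1-2\eta_0$, and

$$\mathbb E|I|\ge\frac u{2L}\Pr\{P\text{ is loose}\}-C.$$

*Proof:* The first assertion follows from Lemma 3.1. For the second, assume $u\ge1$. We may draw $z^1,\dots,z^M$ in advance on all of $U$; fix them. We count the sets $P$ for which the test continues and the scan ends with $|S|\le u/L$.

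By (2.1), the number of possible values of $(\theta,A,S,y|_S)$ is at most

$$L\,(eL)^{u/L}(2eL)^{u/L}\le L\,2^{\kappa u/2}.$$

By Lemma 3.1, these data determine $y$. They therefore determine

$$B=\{i\in A:y_i=-\sigma_i\}=\{i\in A:\Delta_i(h)>\theta\}.$$

By (3.1), $B$ has at least $\kappa u$ elements and is disjoint from $P$. This leaves at most $2^{(1-\kappa)u}$ choices of $P$. Hence

$$\Pr\{P\text{ is loose and }|S|\le u/L\}\le L\,2^{-\kappa u/2}.$$

The claim follows, since $\mathbb E(|I|\mid S)=|S|/2$ and $u2^{-\kappa u/2}$ is bounded. □

## IV. Averaging Along a Random Walk

We now describe the algorithm. One *pass* starts at any point $f_0\in T$ and performs the following step for $\lambda=N,N/2,\dots,1/N$.

1) Draw a standard Gaussian vector $g$, and let $f$ be an approximate minimizer of $|h-f_0-\lambda g|^2$ over $h\in T$.

2) For every level $\varepsilon$ and every $\rho\in\{\frac12,\frac14,\dots,\frac1N\}$, form $U$ by keeping each element of $J_\varepsilon$ independently with probability $2\rho$. Run the pinning test on $(f_0,f,\varepsilon,U)$.

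3) Replace $f_0$ by $f$.

The analysis uses the potential

$$\Psi_\lambda(x)=\mathbb E\sup_{h\in T}\Big(\langle g,h-x\rangle-\frac{|h-x|^2}{2\lambda}\Big).$$

For $x\in T$ we have $|h-x|^2\le4n$, and the supremum is at most $\lambda|g|^2/2$. Hence

$$\Psi_N(x)\ge\ell(T)-2,\qquad \Psi_{1/(2N)}(x)\le1. \tag{4.1}$$

It therefore suffices to bound the decrease of the potential in each step.

In the next two subsections $\lambda$ and $f_0$ are fixed. The vector $v=f-f_0$ is a function of $g$, and we put $r^2=\mathbb E|v|^2$. Comparing $f$ with $f_0$ gives $|v-\lambda g|^2\le\lambda^2|g|^2+\xi$. Since $\xi\le\lambda^2$,

$$r^2\le6\lambda^2n. \tag{4.2}$$

### A. Resampling

Let $D$ be a random variable with finitely many values, jointly distributed with $g$. Let $g'$ be a conditionally independent copy of $g$ given $D$, and let $f'$ and $v'=f'-f_0$ be computed from $g'$. These objects are used only in the analysis.

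*Lemma 4.1:* For every such $D$,

$$\Psi_\lambda(f_0)-\mathbb E\Psi_{\lambda/2}(f)\le\frac1\lambda\Big(\mathbb E|v-v'|^2+2\lambda^2\mathcal I(g;D)-\frac{r^2}4+\xi\Big).$$

*Proof:* Expanding the square in the definition of $f$ gives

$$\Psi_\lambda(f_0)\le\mathbb E\langle g,v\rangle-\frac{r^2}{2\lambda}+\frac{\xi}{2\lambda}. \tag{4.3}$$

Given $D$, apply Theorem 2.4 to the conditional law of $g$, and draw the resulting pair $(g',g'')$ conditionally independently of $g$. Then $g''$ is a standard Gaussian vector independent of $g$, and $\mathbb E|g'-g''|^2\le2\mathcal I(g;D)$.

Use $g''$ as the Gaussian vector in $\Psi_{\lambda/2}(f)$ and take $h=f'$ in the supremum. Since $\mathbb E\langle g'',v\rangle=0$,

$$\mathbb E\Psi_{\lambda/2}(f)\ge\mathbb E\langle g'',v'\rangle-\frac1\lambda\mathbb E|v-v'|^2.$$

The pairs $(g',v')$ and $(g,v)$ have the same law. By the Cauchy–Schwarz inequality,

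$$\mathbb E\langle g'',v'\rangle\ge\mathbb E\langle g,v\rangle-r\sqrt{2\mathcal I(g;D)}\ge\mathbb E\langle g,v\rangle-\frac{r^2}{4\lambda}-2\lambda\mathcal I(g;D).$$

Combining these estimates with (4.3) proves the lemma. □

### B. The Choice of $D$

Let $d_\varepsilon=d_\varepsilon(\lambda,f_0)$ be the maximum over $\rho$ of the expected cardinality of the set returned at level $\varepsilon$ in this step. For $m>0$, define

$$W_{\lambda,\varepsilon}(m)=n\min\Big\{1,\Big(\frac{\lambda^2m}{\varepsilon^2n}\Big)^{3/4}\Big\}+\min\Big\{m,\frac{\lambda^2n}{\varepsilon^2}\Big\}.$$

This is a concave nondecreasing function of $m$.

*Lemma 4.2:*

$$\Psi_\lambda(f_0)-\mathbb E\Psi_{\lambda/2}(f)\le\frac C\lambda\Big(\frac1N+\sum_\varepsilon\varepsilon^2W_{\lambda,\varepsilon}(d_\varepsilon+1)\Big).$$

*Proof:* Put $w_\varepsilon=\mathbb E|J_\varepsilon|$, so that $\sum_\varepsilon\varepsilon^2w_\varepsilon\le r^2$. We ignore levels with $w_\varepsilon=0$.

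For rates $\rho_\varepsilon\in\{0\}\cup\{\frac12,\frac14,\dots,\frac1N\}$, to be chosen below, let $P_\varepsilon$ contain each element of $J_\varepsilon$ independently with probability $\rho_\varepsilon$. Let $D$ be the array whose $(\varepsilon,i)$ entry is $\lfloor v_i/(\kappa\varepsilon)\rfloor$ if $i\in P_\varepsilon$ and is blank otherwise.

*Step 1: The information in $D$.* Given $g$, the entries of $D$ are independent. Fix a level with $\rho=\rho_\varepsilon>0$ and put $x=w_\varepsilon/n$. Compare each entry with the law which gives mass $1-\rho x$ to the blank and spreads the rest uniformly over the $4/\kappa$ integers in $[-2/\kappa,2/\kappa)$. The relative entropy is at most $\rho\log(4/(\kappa x))$ if $i\in J_\varepsilon$. Otherwise it equals $-\log(1-\rho x)\le2\rho x$. Summing and taking expectations,

$$\mathcal I(g;D)\le10\sum_\varepsilon\rho_\varepsilon w_\varepsilon\log\frac{en}{w_\varepsilon}. \tag{4.4}$$

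*Step 2: The distance between $v$ and $v'$.* Observe that $\varphi_i(f')=v_i^2-(v_iv_i')_+$. For all real $a,b$,

$$(a-b)^2\le2\big(a^2+b^2-2(ab)_+\big).$$

Set $G_\varepsilon=\mathbb E\sum_{i\in J_\varepsilon}\varphi_i(f')$. The pair $(v,v')$ is exchangeable, and a coordinate which belongs to no level has $\varphi_i(f')\le N^{-2}$. Hence

$$\mathbb E|v-v'|^2\le4\,\mathbb E\sum_{i=1}^n\varphi_i(f')\le4\sum_\varepsilon G_\varepsilon+\frac4N. \tag{4.5}$$

At every level, $G_\varepsilon\le4\varepsilon^2w_\varepsilon$.

*Step 3: If $G_\varepsilon$ is large, the test returns a large set.* We claim that there is an absolute constant $C_1\ge1$ such that, for every choice of the rates,

$$G_\varepsilon\ge27\kappa\varepsilon^2w_\varepsilon\quad\Longrightarrow\quad\rho_\varepsilon w_\varepsilon\le C_1(d_\varepsilon+1). \tag{4.6}$$

Drop the subscript $\varepsilon$ and assume $\rho>0$. After drawing $(g,D,g')$, enlarge $P$ to a set $U$ by adding each element of $J\setminus P$ independently with probability $\rho/(1-\rho)$. Then $(g,U,P)$ has the same law as in the algorithm with parameter $\rho$, and $\mathbb E|U|=2\rho w$.

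Since $(g',D)$ and $(g,D)$ have the same law, $v'$ is also consistent with the entries of $D$. Thus $|\Delta_i(f')|=|v_i-v_i'|<\kappa\varepsilon$ for $i\in P$. It follows that $f'$ pays no penalty in $\Phi_P$, and that the indexes in $P$ contribute at most $2\kappa\varepsilon^2\rho w\le\kappa\varepsilon^2w$ to $G$. Under the hypothesis of (4.6),

$$\mathbb E\sup_T\Phi_P\ge\mathbb E\Phi_P(f')=\frac{\rho}{1-\rho}\,\mathbb E\sum_{i\in J\setminus P}\varphi_i(f')\ge26\kappa\varepsilon^2\rho w.$$

On the other hand,

$$\sup_T\Phi_P\le11\kappa\varepsilon^2|U|+4\varepsilon^2|U|\,\mathbf 1_{\{P\text{ is loose}\}}.$$

Therefore $\mathbb E\big(|U|\mathbf 1_{\{P\text{ is loose}\}}\big)\ge\kappa\rho w$. Applying Lemma 3.2 conditionally on $(g,U)$ gives $d\ge\kappa\rho w/(2L)-C$, which proves (4.6).

*Step 4: Choosing the rates.* Put $m_\varepsilon=C_1(d_\varepsilon+1)$. Call a level *active* if

$$w_\varepsilon\ge4m_\varepsilon\qquad\text{and}\qquad20\lambda^2m_\varepsilon\log\frac{en}{w_\varepsilon}\le\kappa\varepsilon^2w_\varepsilon .$$

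At an active level, let $\rho_\varepsilon$ be the power of $2$ with $m_\varepsilon<\rho_\varepsilon w_\varepsilon\le2m_\varepsilon$. It lies in $(1/n,1/2]$, so it is an admissible rate. At the other levels, set $\rho_\varepsilon=0$.

By (4.4), $\lambda^2\mathcal I(g;D)\le\kappa r^2$. By (4.6), $G_\varepsilon<27\kappa\varepsilon^2w_\varepsilon$ at every active level. Together with (4.5), this gives

$$\mathbb E|v-v'|^2+2\lambda^2\mathcal I(g;D)\le110\kappa r^2+16\sum_{\varepsilon\text{ inactive}}\varepsilon^2w_\varepsilon+\frac4N.$$

Since $110\kappa<1/4$, the first term is absorbed by the negative term in Lemma 4.1.

It remains to show that $w_\varepsilon\le CW_{\lambda,\varepsilon}(d_\varepsilon+1)$ at each inactive level. If $w_\varepsilon<4m_\varepsilon$, this follows from (4.2), which gives $w_\varepsilon\le6\lambda^2n/\varepsilon^2$. Otherwise $x=w_\varepsilon/n$ satisfies

$$\frac{x^{4/3}}3\le\frac{x}{\log(e/x)}\le\frac{C\lambda^2m_\varepsilon}{\varepsilon^2n},$$

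and the bound follows because $x\le1$. □

### C. Proof of Theorem 1.1

Let $X_\varepsilon$ be the cardinality of the largest set returned at level $\varepsilon$ during one pass, and put $\bar d_\varepsilon=\mathbb EX_\varepsilon$. At each step, the expectation of $d_\varepsilon(\lambda,f_0)$ over the current point $f_0$ is at most $\bar d_\varepsilon$. Sum Lemma 4.2 over the steps of a pass. By (4.1) and Jensen's inequality,

$$\ell(T)\le C+C\sum_\varepsilon\sum_\lambda\frac{\varepsilon^2}{\lambda}W_{\lambda,\varepsilon}(\bar d_\varepsilon+1).$$

For fixed $\varepsilon$ and $m$, each of the two terms of $\varepsilon^2W_{\lambda,\varepsilon}(m)/\lambda$ decays geometrically on both sides of its maximum as $\lambda$ runs over powers of $2$. The maxima occur at $\lambda=\varepsilon\sqrt{n/m}$ and $\lambda=\varepsilon\sqrt{m/n}$, respectively, and both equal $\varepsilon\sqrt{nm}$. Absorbing the additive constant in the term $\varepsilon=2$, we obtain

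$$\ell(T)\le C\sqrt n\sum_\varepsilon\varepsilon\sqrt{\bar d_\varepsilon+1}. \tag{4.7}$$

Since the diameter of $T$ is at least $1$, maximizing and minimizing each coordinate yields a singleton which is $\frac14$-shattered. Let $k=2+\log_2N$ be the number of levels, and run $\lceil2n\log(2k/\eta)\rceil$ independent passes. For each level, let $I_\varepsilon$ be the largest among the singleton and all the sets returned at that level.

Suppose that $\bar d_\varepsilon\ge1$. Since $X_\varepsilon\le n$, we have $\Pr\{X_\varepsilon\ge\bar d_\varepsilon/2\}\ge1/(2n)$. Thus, with probability at least $1-\eta/2$, every level satisfies

$$|I_\varepsilon|\ge\max\{1,\bar d_\varepsilon/2\}\ge(\bar d_\varepsilon+1)/3.$$

On this event (4.7) gives (1.2), with the margins $t_\varepsilon$ listed in decreasing order.

Finally, let $R$ be the total number of tests and take $\eta_0=\eta/(4R)$. By Lemma 3.2, with probability at least $1-\eta/2$ every returned set is shattered with its stated margin. Each test makes at most $2nM+1$ oracle calls, so the running time is polynomial in $n$ and $1/\eta$. □

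## V. The Elton–Pajor Theorem

We first select a single set. Part 1) below is a constructive form of [1, Theorem 4.3], without its logarithmic loss. Part 2) is a constructive form of the equivalence between averages and dimensions above the phase transition at $p=2$ [1, Theorem 4.6].

*Corollary 5.1:* Let $T\subset[-1,1]^n$ be given by a regression oracle, and suppose that $\ell(T)\ge\delta n$ for a given $\delta>0$. In time polynomial in $n$ and $1/\eta$, and with probability at least $1-\eta$, one can find:

1) a $t$-shattered set $I$ satisfying (1.3);

2) for any given $p>2$, a $t$-shattered set $I$ with $t^p|I|\ge c_p\delta^pn$, where $c_p>0$ depends only on $p$.

*Proof:* The hypothesis implies that $T$ has $\ell_\infty$-diameter at least $2\delta$. Using $2n$ calls, compute the endpoints of the range of each coordinate to within $\delta/10$. Then translate and dilate $T$ so that Theorem 1.1 applies.

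Undoing the dilation, we obtain (1.2) with margins $t_j\le1$ which decrease by factors of $2$. With $b_j=\sqrt{|I_j|/n}\le1$, it reads

$$\sum_jt_jb_j\ge c_1\delta .$$

The terms with $t_j<c_1\delta/4$ contribute at most $c_1\delta/2$. There are $k\le C\log(2/\delta)$ other terms, and over them $\sum(t_j+1/k)\le3$. Hence one of them satisfies

$$t_jb_j\ge\frac{c_1\delta}6\Big(t_j+\frac1k\Big),$$

which gives all three estimates in (1.3).

For 2), let $\Gamma=\max_jt_j^p|I_j|$. Since $p>2$,

$$c_1\delta\le\sum_jt_j\min\Big\{1,\sqrt{\Gamma t_j^{-p}/n}\Big\}\le C_p(\Gamma/n)^{1/p}.\qquad □$$

*Proof of Theorem 1.2:* Write $X$ for the normed space, and let

$$K=\{(x^*(x_1),\dots,x^*(x_n)):x^*\in B(X^*)\}.$$

The support function of $K$ is $a\mapsto\|\sum a_ix_i\|$, so $\ell(K)=\mathbb E\|\sum g_ix_i\|$.

If $I$ is $t$-shattered by $K$, then $(x_i)_{i\in I}$ is $t$-equivalent to the $\ell_1$ basis [1, Theorem 4.11]. Indeed, given $a\in\mathbb R^I$, let $h,h'\in K$ realize the sign pattern of $a$ and its negative. Then

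$$2\Big\|\sum_{i\in I} a_ix_i\Big\|\ge\sum_{i\in I} a_i(h_i-h'_i)\ge2t\sum_{i\in I}|a_i|.$$

Rescale the vectors so that $\max_i\|x_i\|=1/2$. Let $\zeta=\kappa/(8LN)$, which is half the smallest margin in Theorem 1.1, and put $T=K+[-\zeta,\zeta]^n$. This is a convex body which lies between $[-\zeta,\zeta]^n$ and $[-1,1]^n$ and has $\ell_\infty$-diameter at least $1$. We can evaluate its support function $\|\sum a_ix_i\|+\zeta\sum|a_i|$.

For such a body, the ellipsoid method minimizes a convex piecewise linear function to any prescribed accuracy in deterministic oracle-polynomial time [18, Ch. 4]. A slight contraction toward the origin puts the answer inside $T$. Thus $T$ has a polynomial-time regression oracle.

Apply Theorem 1.1 to $T$. A set which is $t_j$-shattered by $T$ is $(t_j/2)$-shattered by $K$, and $\ell(K)\le\ell(T)$. Undo the rescaling and select one set as in Corollary 5.1. □

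## VI. Lower Bounds

In this section, an algorithm sees vectors $x_1,\dots,x_n$ of norm at most $1$ only through at most $Q$ exact evaluations of the seminorm $a\mapsto\|\sum a_ix_i\|$. Its computation is otherwise unrestricted.

### A. Randomness and Verification

*Theorem 6.1:*

1) For every deterministic algorithm there are unit vectors with Rademacher average at least $n/2$ on which its output $I$ can be $t$-equivalent to the $\ell_1$ basis only if $t^2|I|\le2\log(4Q+4)$.

2) Let $1/n\le t\le1/2$. Suppose that a randomized algorithm accepts the basis of $\ell_1^n$ with probability at least $2/3$, and rejects with probability at least $2/3$ every system of $n$ unit vectors which is not $2t$-equivalent to it. Then $Q\ge e^{t^2n/2}/6$.

*Proof:* For $z\in\{-1,0,1\}^n$ and $b\ge1$, define

$$\|a\|_{z,b}=\max\{\langle a,y\rangle:y\in\{-1,1\}^n,\ |\langle z,y\rangle|\le b\}.$$

The coordinate vectors have norm $1$, and $\|z\|_{z,b}\le b$. Moreover, $\|a\|_{z,b}=\|a\|_1$ whenever $|\langle z,\mathrm{sgn}\,a\rangle|\le b$, where we take $\mathrm{sgn}\,0=1$.

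For 1), run the algorithm on the $\ell_1$ norm and let $I$ be its output, which we may assume is nonempty. Put $b=\sqrt{2|I|\log(4Q+4)}$. By Hoeffding's inequality and a union bound, some sign vector $z$ supported on $I$ has $|\langle z,\mathrm{sgn}\,a\rangle|\le b$ for every query $a$. The algorithm therefore returns $I$ on $\|\cdot\|_{z,b}$ as well.

By Hoeffding's inequality again, at least half of all sign vectors have norm $n$, so the Rademacher average is at least $n/2$. Finally, $t$-equivalence requires $t|I|\le\|z\|_{z,b}\le b$.

For 2), take $z$ uniform in $\{-1,1\}^n$ and $b=tn$. A fixed query distinguishes $\|\cdot\|_{z,b}$ from the $\ell_1$ norm with probability at most $2e^{-t^2n/2}$. Hence $2Qe^{-t^2n/2}\ge1/3$. □

### B. Existence Versus Search

Theorem 1.2 finds a set with $t^2|I|$ of order at least $\delta^2n$, up to a logarithmic factor in $1/\delta$. One might hope to do better whenever a better set exists. In general, this requires a number of evaluations exponential in $\delta^2n$.

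*Theorem 6.2:* Let $0<\delta\le1$, where $\delta n$ is an integer, and put $q=\lceil\delta^2n\rceil$. For every randomized algorithm there are vectors of norm at most $1$, with Rademacher average at least $\delta n/2$, such that:

1) some $\delta n$ of them are $\frac14$-equivalent to the $\ell_1$ basis;

2) with probability at least $1-(Q+1)e^{-q}$, the output $I$ can be $t$-equivalent to the $\ell_1$ basis only if $t^2|I|\le q$.

*Proof:* Let $\|a\|_{(q)}$ be the sum of the $q$ largest numbers $|a_i|$. For a set $Z$ of cardinality $\delta n$, define

$$\|a\|_0=\tfrac12\big(\delta\|a\|_1+\|a\|_{(q)}\big),\qquad\|a\|_Z=\max\Big\{\|a\|_0,\ \tfrac14\sum_{i\in Z}|a_i|\Big\}.$$

With the norm $\|\cdot\|_Z$, the coordinate vectors lie in the unit ball, have Rademacher average at least $\delta n/2$, and satisfy 1).

Choose $Z$ uniformly at random and fix $a\ne0$. Put $b=\|a\|_{(q)}/q$. Let $Y$ be the sum of $|a_i|$ over those $i\in Z$ which are not among the $q$ largest coordinates; each summand is at most $b$. Maclaurin's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give

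$$\mathbb Ee^{Y/b}\le\Big(1+\frac{2\|a\|_1}{bn}\Big)^{\delta n}\le e^{2\delta\|a\|_1/b}.$$

So, with probability at least $1-e^{-q}$, we have $Y\le2\delta\|a\|_1+\|a\|_{(q)}$, and then $\|a\|_Z=\|a\|_0$.

Fix the randomness of the algorithm and run it on $\|\cdot\|_0$. With probability at least $1-(Q+1)e^{-q}$ over $Z$, the two norms agree on all its queries and on the indicator $\mathbf 1_I$ of its output. On this event it returns the same set on $\|\cdot\|_Z$, and $t$-equivalence requires

$$t|I|\le\|\mathbf 1_I\|_0=\tfrac12\big(\delta|I|+\min\{q,|I|\}\big)\le\sqrt{q|I|}.$$

By averaging, some fixed $Z$ satisfies 2). □

## VII. Conclusion

For bounded classes with a regression oracle, a large Rademacher average can be converted in randomized polynomial time into explicit shattered sets, and only an absolute constant is lost relative to (1.1). Theorem 6.2 shows that the average also limits what can be found in the worst case, since much larger shattered sets may exist and remain out of reach. This gives computational support to the proposal in [1] that Rademacher averages are the more useful of the two parameters.

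We have not tried to optimize the constants or the degree of the polynomial. We also do not know whether the dependence of the running time on $1/\eta$ can be made logarithmic. The usual method of repeating the algorithm and checking its output is obstructed by Theorem 6.1.
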